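# Brackets for Halfspaces Need Quadratic VC Dimension but Only Linearly Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Montasser (2026) gave agnostic guarantees for online learning with abstention under adversarial injections. They depend on the bracketing number of the hypothesis class and on the VC dimension of the class that supplies the brackets. We study how far these guarantees can be improved for halfspaces in $\mathbb R^d$. Our main result is that every bracket class with a bounded bracketing number has VC dimension at least $\lfloor d^2/4\rfloor-d-1$, whatever the shape of its members and however large the bound. We give a matching $O(d^2)$ construction. Despite their VC dimension, our brackets can be built from $\tilde O(d/\varepsilon)$ i.i.d. samples, even when an adversary adds points after seeing them. This reduces the additive abstention terms $\tilde O(d^2)$ and $\tilde O(d^4)$ in the known guarantees to $\tilde O(d)$. Finally, we show that the leading terms of the censored guarantee cannot be improved. With $A\le T/2$ abstentions in $T$ rounds, the minimax regret on the non-abstained rounds is $\tilde\Theta(T\min\{1,\sqrt{d/A}\})$.

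## 1 Introduction

A cover approximates each hypothesis on most of a distribution. A bracket also marks the region where the approximation may fail, and it is correct everywhere else. For halfspaces in $\mathbb R^d$, the two notions have about the same cardinality, since there are $\varepsilon$-bracketings of size $(d/\varepsilon)^{O(d)}$ [6]. Their VC dimensions look quite different. A cover can be made of halfspaces, whereas the known brackets come from classes of VC dimension about $d^2$.

This difference matters in the adversarial injection model of Goel et al. [12]. Here an i.i.d. stream is mixed with arbitrary instances, and the learner is charged for abstaining only on the i.i.d. ones. Montasser [15] obtained agnostic guarantees by building brackets from the contaminated history. If $N$ brackets from a class $\mathcal B$ of VC dimension $d_{\mathcal B}$ suffice at scale $1/(2T)$, his algorithm for censored feedback achieves, for any $\alpha\in[0,1]$,

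$$
\mathbb E[\mathrm{MissErr}-\mathrm{OPT}_{\rm cen}]\lesssim\sqrt{T^{1+\alpha}\log N},
\qquad
\mathbb E[\mathrm{AbsErr}]\lesssim T^{1-\alpha}+d_{\mathcal B}^2\log^4T. \tag{1}
$$

The benchmark $\mathrm{OPT}_{\rm cen}$ is the smallest error of a hypothesis on the non-abstained rounds. In the realizable setting, or with full feedback and the ordinary benchmark, the last term is $d_{\mathcal B}\log^2T$. For halfspaces he uses a class with $d_{\mathcal B}=O(d^2\log d)$, so none of these bounds is informative for $T\le d^2$. He also raises the question of how simple brackets can be. We ask:

> *How small can the VC dimension of a bracket class for halfspaces be, and which terms of (1) must every learner pay?*

### 1.1 Our Contributions

**Results.** Section 3 gives the formal statements, and Table 1 compares them with [15].

- Theorem 1 shows that $d_{\mathcal B}=\Omega(d^2)$ for every bracket class with a bounded bracketing number. No choice of $\mathcal B$ brings the additive terms of [15, Theorems 1 and 2] below $d^2$ and $d^4$.
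- Theorem 2 constructs a bracket class with $d_{\mathcal B}=O(d^2)$. Its brackets generalize from adaptively contaminated samples as if their VC dimension were $O(d)$.
- Theorem 3 uses these brackets to make the additive terms linear in $d$. Theorem 4 shows that the remaining terms of (1) are optimal up to logarithmic factors.

| Quantity, for halfspaces in $\mathbb R^d$ | Stated in [15] | This paper |
|---|---|---|
| Smallest $d_{\mathcal B}$ | $O(d^2\log d)$ | $\Theta(d^2)$ |
| Clean samples for $\varepsilon$-brackets under contamination | $\tilde O(d^2/\varepsilon)$ | $\tilde\Theta(d/\varepsilon)$ |
| Additive abstention term, realizable | $\tilde O(d^2)$ | $\tilde O(d)$ |
| Additive abstention term against $\mathrm{OPT}_{\rm cen}$ | $\tilde O(d^4)$ | $\tilde O(d)$ |
| Regret against $\mathrm{OPT}_{\rm cen}$ plus abstentions, $T\ge d$ | $\tilde O(d^{1/3}T^{2/3}+d^4)$ | $\tilde\Theta(d^{1/3}T^{2/3})$ |

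*Table 1. Summary of the bounds.*

**Techniques.** The lower bound recovers about $d^2/4$ real parameters from a bracket, to arbitrary precision, by finding a scale at which the bracket is regular. This adapts the idea of coarse differentiation from metric geometry [2, 10]. The construction starts from a barycentric spanner [1]. It then dominates each disagreement region by an average of sets from a class of VC dimension $O(d)$.

### 1.2 Related Literature

**Learning under adversarial injections.** Edelman and Goel [9] and Yu and Blanchard [16] proved polynomial lower bounds in the realizable setting. Blanchard et al. [4] showed that the optimal balanced realizable rate over classes of VC dimension $d$ is $\sqrt{dT}$ against oblivious adversaries. Their bounds for halfspaces against adaptive adversaries carry a factor $d^5$. Our online algorithm is that of [15], run with new brackets.

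**Brackets and cuttings.** Braverman et al. [6] bracket halfspaces by triangulating the dual arrangement of a net of size $\tilde O(d^2/\varepsilon)$. Dutta, Ghosh and Moran [8] relate brackets to Macbeath regions.

The closest work to Theorem 1 is by Ezra, Har-Peled, Kaplan and Sharir [11]. They prove quadratic VC lower bounds for the range spaces of two particular schemes, bottom-vertex triangulation and vertical decomposition. Theorem 1 applies to every bracketing scheme. They also use the fact that a vertical prism is defined by only $2d$ hyperplanes, which gives cuttings from $\tilde O(d/\varepsilon)$ uncontaminated samples. That argument needs the defining points to be independent of the rest of the sample. It does not apply when they are injected adaptively.

## 2 Preliminaries and Technical Definitions

**Problem Setup.** We identify binary functions with sets and write $\bar x=(x,1)$. The class of halfspaces is
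$$\mathcal H_d=\{x\mapsto \mathbf 1[\langle w,\bar x\rangle\ge0]:w\in\mathbb R^{d+1}\}.$$

An adversary fixes a distribution $D$, unknown to the learner. In each round $t\in[T]$, it either declares the round clean, so that $x_t$ is a fresh draw from $D$, or injects any $x_t$. It then chooses $y_t\in\{0,1\}$. The learner sees $x_t$, but not whether the round is clean, and outputs $\hat y_t\in\{0,1,\perp\}$. Under *full feedback* it then sees $y_t$. Under *censored feedback* it sees $y_t$ only if $\hat y_t\ne\perp$. An *oblivious* adversary fixes its injections in advance, while an *adaptive* one may use the whole history.

$\mathrm{MissErr}$ counts the rounds with $\hat y_t=1-y_t$, and $\mathrm{AbsErr}$ counts the clean rounds with $\hat y_t=\perp$. Following [15], we use the benchmark
$$\mathrm{OPT}_{\rm cen}=\min_{h\in\mathcal H_d}\sum_{t=1}^T\mathbf 1[\hat y_t\neq\perp]\,\mathbf 1[h(x_t)\ne y_t].$$

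**Brackets.** A bracket is a pair $b=(b^-,b^+)$ of sets with $b^-\subseteq b^+$. It *brackets* $h$ if $b^-\subseteq h\subseteq b^+$. Its disagreement region is $\mathrm{DIS}(b)=b^+\setminus b^-$.

**Definition 1 ([15]).** An *$\varepsilon$-bracketing* for $D$ is a family of brackets, each with $D(\mathrm{DIS}(b))\le\varepsilon$, such that every halfspace is bracketed by one of them. We write $\mathcal N_{[\,]}(\mathcal H_d,\mathcal B,\varepsilon)$ for the least $N$ such that every $D$ has an $\varepsilon$-bracketing by at most $N$ members of $\mathcal B\times\mathcal B$.

**Standard tools.** A set is an *$\varepsilon$-net* for a class under $D$ if it meets every member of mass greater than $\varepsilon$. We use four known facts.

- **Fact 1 [14].** For every distribution $\nu$ and $\delta\in(0,1)$, a class of VC dimension $k$ has a $\delta$-cover of size at most $e(k+1)(2e/\delta)^k$ in the distance $\nu(C\triangle C')$.
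- **Fact 2 [5].** For a class of VC dimension at most $k$, with probability at least $1-\delta$, a sample of $m\ge k$ i.i.d. points is an $\varepsilon$-net for $\varepsilon=\frac2m\big(k\log_2\frac{2em}k+\log_2\frac2\delta\big)$.
- **Fact 3 [13].** Suppose a class has $k$ real parameters, and membership is a fixed Boolean combination of $s$ polynomial inequalities of degree at most $\Delta$. Then its VC dimension is at most $2k\log_2(8e\Delta s)$.
- **Fact 4 [7].** Run exponential weights on at most $N$ experts for at most $\tau$ rounds, with losses in $\{0,1\}$. With rate $\eta=\sqrt{8\log N/\tau}$, the regret of the mixture is at most $\sqrt{(\tau/2)\log N}$. With $\eta=\log2$, if some expert has no loss, the loss of the mixture is at most $2\log N$.

## 3 Main Results

Our main result makes no geometric or measurability assumption on the bracket class.

**Theorem 1.** *Let $d\ge2$, $\varepsilon\in(0,1)$ and $N<\infty$, and let $\mathcal B$ be any class of subsets of $\mathbb R^d$. Suppose that every finitely supported distribution has an $\varepsilon$-bracketing by at most $N$ members of $\mathcal B\times\mathcal B$. Then*
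$$d_{\mathcal B}\ge\lfloor d^2/4\rfloor-d-1.$$

The next theorem matches this bound. It also shows that a much smaller class can control the generalization of the brackets.

**Theorem 2.** *There are a class $\mathcal B_d$ of VC dimension $O(d^2)$, a class $\mathcal G_d$ of VC dimension $O(d)$, and a map from finite sets $S\subset\mathbb R^d$ to bracket families $\mathcal B(S)\subseteq\mathcal B_d\times\mathcal B_d$, with the following properties.*

*(a) $|\mathcal B(S)|\le(|S|+d+1)^{O(d)}$, and every halfspace is bracketed by a member of $\mathcal B(S)$.*

*(b) For every $D$ and $\varepsilon$, if $S$ is an $\varepsilon$-net for $\mathcal G_d$ under $D$, then $D(\mathrm{DIS}(b))\le2\varepsilon$ for all $b\in\mathcal B(S)$.*

A superset of a net is a net, so Fact 2 gives the first claim below. Applying that claim to the clean sample itself gives the second.

**Corollary 1.** *There is $m=O\big((d\log(2/\varepsilon)+\log(1/\delta))/\varepsilon\big)$ such that, with probability at least $1-\delta$ over $m$ i.i.d. draws from $D$, the family $\mathcal B(S)$ is an $\varepsilon$-bracketing for $D$ for every finite $S$ containing the draws. Moreover, $\mathcal N_{[\,]}(\mathcal H_d,\mathcal B_d,\varepsilon)\le(2d/\varepsilon)^{O(d)}$. Hence the smallest VC dimension of a bracket class with bounded bracketing number is $\Theta(d^2)$.*

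**Remark 1 (The sample size is nearly optimal).** For $\theta\in(0,1)^d$, define
$$h_\theta(x)=\mathbf 1\Big[\textstyle\sum_i x_i/\theta_i\le1\Big],\qquad\text{so that}\qquad h_\theta(se_i)=\mathbf 1[s\le\theta_i]. \tag{2}$$
Let $\varepsilon\le1/4$ and draw $\theta$ uniformly. Let $D$ put mass $4\varepsilon/d$ on each $\theta_ie_i$ and the rest on the origin. With probability at least $3/4$, a sample of size at most $d/(32\varepsilon)$ misses at least half of these $d$ points.

Consider any finite family, computed from the sample, that brackets all halfspaces. For a missed index $i$, the coordinate $\theta_i$ is independent of this family. Almost surely, then, it differs from $\inf\{\theta'_i:b\text{ brackets }h_{\theta'}\}$ for every $b$ in the family. So a bracket of $h_\theta$ has every missed point in its disagreement region, which has mass at least $2\varepsilon$. Thus $\Omega(d/\varepsilon)$ samples are needed even without contamination.

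### 3.1 Optimal Guarantees for Learning with Abstention

**Theorem 3.** *Let $T\ge\max\{d,2\}$ and $\alpha\in[0,1]$. Under censored feedback, Algorithm 1 (Section 7) achieves, for every $D$ and every adaptive adversary,*
$$
\mathbb E[\mathrm{MissErr}-\mathrm{OPT}_{\rm cen}]\lesssim\sqrt{T^{1+\alpha}d\log T},
\qquad
\mathbb E[\mathrm{AbsErr}]\lesssim T^{1-\alpha}+d\log^3T.
$$
*In the realizable setting, another choice of its parameters achieves*
$$
\mathbb E[\mathrm{MissErr}]\lesssim T^\alpha d\log T,\qquad
\mathbb E[\mathrm{AbsErr}]\lesssim T^{1-\alpha}+d\log^2T.
$$

In particular, both realizable errors can be made $\tilde O(\sqrt{dT})$ for all $T\ge d$. The bounds of [15] reach this rate when $T\gtrsim d^3$.

**Theorem 4.** *Let $d\ge1$ and $1\le A\le T/2$. Suppose a learner with full feedback has $\mathbb E[\mathrm{AbsErr}]\le A$ for every $D$ and every oblivious adversary. Then, for some $D$ and some oblivious adversary,*
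$$\mathbb E[\mathrm{MissErr}-\mathrm{OPT}_{\rm cen}]\ge\frac T{200}\min\big\{1,\sqrt{d/A}\big\}.$$

Theorem 3 matches this within a factor $O(\sqrt{\log T})$ once $A\gtrsim d\log^3T$. For smaller $A$, a learner that never abstains matches it up to logarithmic factors. The minimax regret is therefore $\tilde\Theta(T\min\{1,\sqrt{d/A}\})$ under both kinds of feedback and against both kinds of adversary.

## 4 Overview of Our Approach

**Warmup: tubes.** Suppose $D$ lives near the graph of an affine map $f(x)=Mx+c$ from $\mathbb R^p$ to $\mathbb R^q$, where $p+q=d$. Many halfspaces contain this graph, so some bracket must serve $q$ independent ones. Its lower set, cut by one more halfspace, lies in a tube of bounded radius around the graph. The slope $M$ has $pq\approx d^2/4$ entries, which suggests a quadratic bound.

**Challenge: a bracket only approximates its tube.** The radius depends on $N$, and the set may be arbitrary inside the tube. Many nearby slopes could therefore share one set. We track the mass and first moment of its fibers, relative to $f$. These quantities are bounded, so at most scales they are nearly constant across a cube. At such a scale, the set reveals $M$ with high precision. This produces $\Omega(n^{pq})$ sets at mutual distance $\Omega(1/n)$ for every $n$. As $n\to\infty$, the constants that depend on $N$ become irrelevant.

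**Avoiding the quadratic cost.** Our brackets are defined by conditions such as $\|P\bar x\|_2\le K|\langle w,\bar x\rangle|$, where the matrix $P$ has about $d^2$ entries. If this fails by a polynomial factor, a random sign vector $\sigma$ detects the failure through $\langle\sigma,P\bar x\rangle$. That expression involves only the single vector $P^\top\sigma$, so a net for such tests needs only $\tilde O(d/\varepsilon)$ points. The main work is to bracket every halfspace with few conditions of this kind, without any bound on the bit complexity of the data.

## 5 Proof of Theorem 1

Let $p=\lfloor d/2\rfloor$, $q=\lceil d/2\rceil$ and $\beta=1-\varepsilon$. Write points as $(x,y)\in\mathbb R^p\times\mathbb R^q$. For an affine map $f:\mathbb R^p\to\mathbb R^q$, let
$$\mathrm{Tube}(f,R)=\{(x,y):\|y-f(x)\|_\infty\le R\}.$$
Let $\mathcal C=\{B\cap h:B\in\mathcal B,\ h\in\mathcal H_d\}$.

### 5.1 From Brackets to Tubes

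**Lemma 1.** *There is an integer $R\ge1$, depending only on $N$ and $q$, with the following property. For every affine $f$ and every $D$ finitely supported in $\mathrm{Tube}(f,1)$, some $C\in\mathcal C$ satisfies $C\subseteq\mathrm{Tube}(f,R)$ and $D(C)\ge\beta$.*

*Proof.* Fix a set $\Theta$ of $Nq$ vectors in the $\ell_1$ unit ball of $\mathbb R^q$, any $q$ of which are linearly independent. For each $\theta\in\Theta$, the halfspace $\{\langle\theta,y-f(x)\rangle\le1\}$ contains $\mathrm{Tube}(f,1)$. In an $\varepsilon$-bracketing of size at most $N$, some $b$ brackets $q$ of these halfspaces, say those of $\theta_1,\dots,\theta_q$. Then $D(b^+)=1$, so $D(b^-)\ge\beta$. Set
$$C=b^-\cap\Big\{\textstyle\sum_{i=1}^q\langle\theta_i,y-f(x)\rangle\ge-q\Big\}.$$
The added halfspace contains $\mathrm{Tube}(f,1)$, so $D(C)\ge\beta$.

Every $(x,y)\in C$ satisfies $1-2q\le\langle\theta_i,y-f(x)\rangle\le1$ for all $i$. By linear independence, this bounds $\|y-f(x)\|_\infty$ in terms of $\theta_1,\dots,\theta_q$. Take $R$ at least as large as this bound for each of the finitely many $q$-subsets of $\Theta$. ∎

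### 5.2 Finding a Regular Scale

Let $V=(2R+1)^q$ and fix an integer $n\ge1$. Choose an even integer $K$ and then an integer $J$ with
$$K\ge\frac{16n(Vp+p+3)}\beta,\qquad J\ge\frac{4V^3(1+qR^2)K^{p+2}}\beta. \tag{3}$$
Let $H=K^{J+1}$, $X=\{0,\dots,K^J-1\}^p$ and $\Lambda=H^{-1}\mathbb Z^q$. Let $\lambda$ give each point of $\Lambda$ mass $H^{-q}$. Let $\mathcal F$ consist of the maps $f(x)=Mx+c$ with
$$M\in\{0,\tfrac1H,\dots,\tfrac{H-1}H\}^{q\times p},\qquad c\in\{0,\dots,pK^J-1\}^q.$$
Each of them sends $X$ into $\Lambda$.

For $f\in\mathcal F$, apply Lemma 1 to the uniform distribution on $\{(x,y)\in X\times\Lambda:y-f(x)\in[0,1)^q\}$, and call the resulting set $C_f$. For $x\in X$, define its fiber $C_f(x)=\{y\in\Lambda:(x,y)\in C_f\}$, and let
$$m_f(x)=\lambda(C_f(x)),\qquad\mu_f(x)=\int_{C_f(x)}(y-f(x))\,d\lambda(y),\qquad F_f=(m_f,\mu_f).$$
For a function $g$ on $X$ and a set $Q\subseteq X$, write $g[Q]$ for the average of $g$ over $Q$. Lemma 1 gives
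$$0\le m_f\le V,\qquad\|\mu_f\|_\infty\le RV,\qquad m_f[X]\ge\beta.$$

For $0\le j\le J$, partition $X$ into *level-$j$ cubes* with $K^j$ points per side. A cube $Q$ of level $j\ge1$ has $K^p$ children of level $j-1$. Call $Q$ *regular for $f$* if
$$m_f[Q]\ge\beta/2\qquad\text{and}\qquad\|F_f[Q']-F_f[Q]\|_\infty\le1/K\ \text{ for every child }Q'.$$

**Lemma 2.** *Some cube is regular for at least a $\beta/(4V)$ fraction of $\mathcal F$.*

*Proof.* Fix $f$, draw $x$ uniformly from $X$, and let $Q_j$ be the level-$j$ cube containing $x$. The sequence $F_f[Q_J],\dots,F_f[Q_0]$ is a martingale. Its increments are orthogonal, so
$$\sum_{j=1}^J\mathbb E\|F_f[Q_{j-1}]-F_f[Q_j]\|_2^2\le V^2(1+qR^2).$$
If $Q_j$ violates the second regularity condition, the conditional expectation of the $j$th squared increment exceeds $K^{-p-2}$. For uniform $j\in[J]$, that condition therefore fails with probability at most $V^2(1+qR^2)K^{p+2}/J\le\beta/(4V)$.

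Since $m_f[Q_j]\le V$ has mean at least $\beta$, the first condition holds with probability at least $\beta/(2V)$. So $Q_j$ is regular for $f$ with probability at least $\beta/(4V)$. The distribution of $Q_j$ does not depend on $f$, and averaging over $f$ proves the lemma. ∎

Fix such a cube $Q$, and let $\ell$ be its number of points per side. We write $\|M\|_{\max}$ for the largest absolute entry of $M$.

**Lemma 3.** *Let $c_1=\beta/(4V2^q3^{pq})$. There is $\mathcal F'\subseteq\mathcal F$ of size at least $c_1n^{pq}$ such that $Q$ is regular for all its members, and distinct $f,f'\in\mathcal F'$ with slopes $M,M'$ satisfy*
$$\frac1{n\ell}<\|M-M'\|_{\max}\le\frac1\ell,\qquad\|f(x)-f'(x)\|_\infty\le p+1\ \text{ for all }x\in Q.$$

*Proof.* Fix $x_0\in Q$. Group the maps for which $Q$ is regular by the value of $(\lfloor\ell M\rfloor,\lfloor f(x_0)\rfloor)$, with floors taken entrywise. There are at most $\ell^{pq}(2pK^J)^q$ groups, and $|\mathcal F|=H^{pq}(pK^J)^q$. So one group has at least $\frac\beta{4V}2^{-q}(H/\ell)^{pq}$ members.

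Both upper bounds in the lemma hold within this group. Its members have distinct slopes, because $M$ and $\lfloor Mx_0+c\rfloor$ determine the integer vector $c$. Since $H/\ell\ge K\ge n$, the number of slopes within distance $1/(n\ell)$ of a given one is at most
$$\Big(\frac{2H}{n\ell}+1\Big)^{pq}\le\Big(\frac{3H}{n\ell}\Big)^{pq}.$$
Greedy selection from the group now gives $\mathcal F'$. ∎

### 5.3 Recovering the Slope

**Lemma 4.** *For distinct $f,f'\in\mathcal F'$, the average of $\lambda(C_f(x)\triangle C_{f'}(x))$ over $x\in Q$ is at least $\beta/(16n(R+p+1))$.*

*Proof.* Choose $i,l$ with $|M_{il}-M'_{il}|>1/(n\ell)$, and let $g=f_i-f'_i$. For $x\in Q$, the function $y\mapsto y_i-f'_i(x)$ has absolute value at most $R+p+1$ on both fibers. Subtracting its integrals over the two fibers gives
$$|g(x)m_f(x)+\mu_{f,i}(x)-\mu_{f',i}(x)|\le(R+p+1)\,\lambda(C_f(x)\triangle C_{f'}(x)). \tag{4}$$

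Let $\chi$ be $+1$ on the upper half of $Q$ in coordinate $l$, and $-1$ on the lower half. It has mean zero, and it is constant on each child because $K$ is even. By regularity,
$$|(\chi\mu_{f,i})[Q]|\le1/K,\qquad|(\chi\mu_{f',i})[Q]|\le1/K.$$

On a child $Q'$, Lemma 3 gives $|g-g[Q']|\le p/K$ and $|g[Q']|\le p+1$. Using $m_f\le V$ and regularity once more,
$$|(gm_f)[Q']-g[Q']\,m_f[Q]|\le(Vp+p+1)/K.$$

Finally, $(\chi g)[Q]=\ell(M_{il}-M'_{il})/4$ and $m_f[Q]\ge\beta/2$. Together with (3), these estimates give
$$\Big|\big(\chi\cdot(gm_f+\mu_{f,i}-\mu_{f',i})\big)[Q]\Big|\ge\frac\beta{8n}-\frac{Vp+p+3}K\ge\frac\beta{16n}.$$
The lemma follows by averaging (4) over $Q$. ∎

*Proof of Theorem 1.* We may assume $d_{\mathcal B}<\infty$. Fix $f_0\in\mathcal F'$, and let $\nu$ be uniform on $(Q\times\Lambda)\cap\mathrm{Tube}(f_0,R+p+1)$. This set contains $C_f\cap(Q\times\Lambda)$ for every $f\in\mathcal F'$. Its fibers all have the same $\lambda$-mass, which is at most $(2R+2p+3)^q$. By Lemma 4, the sets $C_f$ with $f\in\mathcal F'$ are at mutual $\nu$-distance at least $c_2/n$, where $c_2\in(0,1)$ does not depend on $n$.

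By Fact 1, $\mathcal B$ and $\mathcal H_d$ have covers of radius $c_2/(5n)$ and sizes $O(n^{d_{\mathcal B}})$ and $O(n^{d+1})$, with constants independent of $n$. Their pairwise intersections cover $\mathcal C$ at radius $2c_2/(5n)$. Each intersection is that close to at most one of our sets $C_f$. Hence
$$c_1n^{pq}\le O(n^{d_{\mathcal B}+d+1})\quad\text{for every }n,$$
which forces $d_{\mathcal B}+d+1\ge pq=\lfloor d^2/4\rfloor$. ∎

**Remark 2 (Variants).** The theorem also covers two natural ways of weakening its hypothesis.

First, one might bound only the VC dimension of the disagreement regions. Since $b^-=h\setminus\mathrm{DIS}(b)$ for any bracketed $h$, the same proof with one more covered halfspace shows that this dimension is at least $\lfloor d^2/4\rfloor-2d-2$.

Second, one might tailor $\mathcal B$ to the horizon. Suppose it only provides, for each set of at most $T$ points, $N$ brackets that cover $\mathcal H_d$ and have no disagreement on that set. If $d_{\mathcal B}\le d^2$, every finitely supported distribution has a $\frac12$-net of size $O(d^2)$ for the differences of members of $\mathcal B$. So Theorem 1 applies once $T$ exceeds a large constant times $d^2$.

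## 6 Proof of Theorem 2

In this section $k=d+1$ and $\xi=(3k)^{-7}$, and $\circ$ denotes the coordinatewise product.

### 6.1 The Bracket Class and Its Tests

Let $P,P'\in\mathbb R^{r\times k}$ with $1\le r\le k$. For $x\in\mathbb R^d$, write
$$z=P\bar x,\qquad z'=P'\bar x,\qquad s=\textstyle\sum_jz_j,\qquad s'=\sum_jz'_j.$$
Say that $(P,P')$ *decides* $x$ if
$$\|z\|_2\le4k^2|s|\qquad\text{and}\qquad\|s'z-sz'\|_2\le16k^3\xi\,|ss'|. \tag{5}$$
If $E$ is the set of decided points, the pair defines the bracket
$$b^-=E\cap\{s\ge0\},\qquad b^+=E^c\cup\{s\ge0\}, \tag{6}$$
whose disagreement region is $E^c$.

Let $\mathcal B_d$ consist of all the sets in (6) and their pointwise limits. After squaring (5), each set in (6) is defined by three polynomial inequalities of constant degree, with $2k^2$ parameters once the matrices are padded with zero rows. Pointwise limits create no new patterns on finite sets. By Fact 3, $\mathcal B_d$ has VC dimension $O(d^2)$.

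For $\sigma\in\{\pm1\}^r$, define the *test*
$$G_\sigma=\big\{x:\ |\langle\sigma,z\rangle|>4k|s|\ \text{ or }\ |\langle\sigma,s'z-sz'\rangle|>16k^2\xi\,|ss'|\big\}.$$
Let $\mathcal G_d$ consist of all tests of all pairs $(P,P')$.

**Lemma 5.** *$\mathcal G_d$ has VC dimension $O(d)$. If $(P,P')$ does not decide $x$, then $x\in G_\sigma$ for at least half of all $\sigma$.*

*Proof.* A test depends only on the four linear forms $s$, $s'$, $\langle\sigma,z\rangle$ and $\langle\sigma,z'\rangle$ in $\bar x$. It has $4k$ parameters, so Fact 3 gives the first claim.

For any $v\in\mathbb R^r$, flipping $\sigma$ at a coordinate of largest $|v_j|$ changes $\langle\sigma,v\rangle$ by $2\|v\|_\infty$. So at least half of all $\sigma$ have $|\langle\sigma,v\rangle|\ge\|v\|_\infty\ge\|v\|_2/k$. Apply this to whichever vector violates (5). ∎

The next lemma explains why (6) brackets many halfspaces at once.

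**Lemma 6.** *Let $a\in\mathbb R^r$ and $u^-,u,u^+\in(0,\infty)^r$. Suppose each ratio $u_j/u_i$ lies between $u^-_j/u^-_i$ and $u^+_j/u^+_i$. If $z=a\circ u^-$ and $z'=a\circ u^+$ satisfy (5), then $\langle a,u\rangle$ has the same sign as $s$.*

*Proof.* If $a=0$, both numbers vanish. Otherwise (5) forces $s\ne0$ and then $s'\ne0$. The vectors $\phi=z/s$ and $\phi'=z'/s'$ satisfy
$$\|\phi\|_\infty\le4k^2,\qquad\|\phi-\phi'\|_\infty\le\delta:=16k^3\xi\le1/(2k).$$
Let $i$ maximize $|\phi_i|$. The entries of $\phi$ sum to one, so $|\phi_i|\ge1/k$ and $|\phi'_i|\ge1/(2k)$. For every $j$,
$$\Big|\frac{\phi_j}{\phi_i}-\frac{\phi'_j}{\phi'_i}\Big|\le\frac{(|\phi_j|+|\phi_i|)\delta}{|\phi_i\phi'_i|}\le4k\delta.$$
By hypothesis, $a_ju_j/(a_iu_i)$ lies between these two ratios. Summing over $j$ gives
$$\Big|\frac{\langle a,u\rangle}{a_iu_i}-\frac1{\phi_i}\Big|\le4k^2\delta=64k^5\xi<\frac1{4k^2}\le\frac1{|\phi_i|}.$$
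Thus $\langle a,u\rangle/(a_iu_i)$ has the sign of $1/\phi_i=s/(a_iu^-_i)$, and $u_i,u_i^->0$. ∎

### 6.2 Two Rounding Lemmas

We first choose coordinates in which no sample point has much cancellation in its inner product with $w$. This is the maximum-determinant argument for barycentric spanners [1].

**Lemma 7.** *For every finite $S$, there is a set of at most $k(2|S|+2k)^k$ matrices with the following property. For every nonzero $w\in\mathbb R^k$, there are a matrix $W\in\mathbb R^{r\times k}$ in the set, with $1\le r\le k$, and $u\in(0,\infty)^r$ such that*
$$w=W^\top u\qquad\text{and}\qquad\|(W\bar x)\circ u\|_\infty\le|\langle w,\bar x\rangle|\ \text{ for all }x\in S.$$

*Proof.* Let $\bar S$ consist of the vectors $\bar x$ for $x\in S$, together with the standard basis. Let $U$ be the span of the members of $\bar S$ orthogonal to $w$, and let $r=k-\dim U\ge1$. For the other members $v$, the vectors $v/\langle w,v\rangle$ span $\mathbb R^k/U$. Choose $r$ of them with the largest absolute determinant in this quotient, say those coming from $v_1,\dots,v_r$.

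Let $Wv$ be the coordinate vector of $v+U$ in the basis $\operatorname{sign}(\langle w,v_j\rangle)v_j+U$, and let $u_j=|\langle w,v_j\rangle|$. Since $w\perp U$, we have $\langle w,v\rangle=\langle u,Wv\rangle$ for all $v$.

Now let $v\in\bar S$. If $\langle w,v\rangle=0$, then $Wv=0$. Otherwise the numbers $(Wv)_ju_j/\langle w,v\rangle$ are the coordinates of $v/\langle w,v\rangle$ in the maximizing basis. By Cramer's rule, they have absolute value at most one.

Finally, $W$ is determined by $r$, a basis of $U$ taken from $\bar S$, the vectors $v_j$, and their signs. This gives the count. ∎

The ratios between the entries of $u$ can be arbitrarily large. The next lemma, which we apply to $\log u$, controls all of them with few choices.

**Lemma 8.** *Let $\mathcal T\subset\mathbb R$ be finite and nonempty, with $\mathcal T=-\mathcal T$. There is a set of $(2r|\mathcal T|)^{O(r)}$ triples $(v^-,v^+,\omega)\in\mathbb R^r\times\mathbb R^r\times\mathbb Z_{\ge0}^r$ such that every $v\in\mathbb R^r$ has a triple with the following property. Write $v^t=v^++t\omega$. For all large $t$ and all $i,j$, the closed interval with endpoints $v^-_j-v^-_i$ and $v^t_j-v^t_i$ contains $v_j-v_i$, and its interior contains no element of $\mathcal T$.*

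*Proof.* Give each edge $ij$ of the complete graph on $[r]$ the weight $\operatorname{dist}(v_j-v_i,\mathcal T)$, and take a minimum spanning tree. Define $v^0$ by setting $v^0_1=0$ and rounding the difference of $v$ along each tree edge to a nearest element of $\mathcal T$. Let $\Delta=v-v^0$. No edge on the tree path from $i$ to $j$ is heavier than $ij$, so
$$|\Delta_j-\Delta_i|\le r\operatorname{dist}(v_j-v_i,\mathcal T). \tag{7}$$

Relabel the coordinates so that $\Delta_1\le\dots\le\Delta_r$, and let $g_l=\Delta_{l+1}-\Delta_l$. Let $\Gamma$ contain $0$ and, for every positive number $c'$ of the form $c-v^0_j+v^0_i$ with $c\in\mathcal T$, all multiples of $c'/(r(r+1))$ in $[0,c']$. Round each $g_l$ down and up in $\Gamma$ to obtain $g^-_l$ and $g^+_l$. If $g_l>\max\Gamma$, use $g^+_l=t$. Set
$$v^-_j=v^0_j+\sum_{l<j}g^-_l,\qquad v^t_j=v^0_j+\sum_{l<j}g^+_l.$$
This defines a triple. It is determined by the tree, the rounded differences, the ordering, and the position of each $g_l$ relative to $\Gamma$. Since $|\Gamma|=O(r^4|\mathcal T|)$, there are $(2r|\mathcal T|)^{O(r)}$ possibilities.

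Fix $i<j$. Let $G$, $G^-$ and $G^+$ be the sums of $g_l$, $g_l^-$ and $g_l^+$ over $i\le l<j$. For large $t$ we have $G^-\le G\le G^+$, which is the required containment.

Now let $c\in\mathcal T$ and $c'=c-v^0_j+v^0_i$. We must show that $c'\notin(G^-,G^+)$. By (7), $|G-c'|\ge G/r$.

- If $c'\le0$, then $c'\le G^-$.
- If $c'>G$, then $G\le c'r/(r+1)$. Each gap in the sum is rounded up by at most $c'/(r(r+1))$, so $G^+\le c'$.
- If $0<c'\le G$, then $G\ge c'+c'/r$. If some gap in the sum is at least $c'$, then $G^-\ge c'$ because $c'\in\Gamma$. Otherwise each gap is rounded down by at most $c'/(r(r+1))$, and again $G^-\ge c'$. ∎

### 6.3 Constructing the Brackets

*Proof of Theorem 2.* For $w=0$, use the bracket $(\mathbb R^d,\mathbb R^d)$, which is (6) for $P=P'=0$.

For $w\ne0$, take $W$ and $u$ from Lemma 7. Let $\mathcal T$ consist of $0$ and the numbers
$$\pm\log\big(l\xi\,|a_i/a_j|\big),\qquad a=W\bar x,\quad x\in S,\quad a_ia_j\ne0,\quad l\in\{1,\dots,1+1/\xi\}.$$
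This set depends only on $W$ and $S$, and has size $O((|S|+1)k^9)$. Apply Lemma 8 to $v=\log u$. With logarithms and exponentials taken coordinatewise, put
$$u^-=\exp(v^-),\quad u^t=\exp(v^t),\quad P=\operatorname{diag}(u^-)W,\quad P_t=\operatorname{diag}(u^t)W.$$

For fixed $x$, the squared conditions (5) for $(P,P_t)$ are polynomial inequalities in $e^t$. Their truth values are therefore eventually constant. So the brackets (6) converge pointwise to a bracket $b\in\mathcal B_d\times\mathcal B_d$. Let $\mathcal B(S)$ consist of the brackets obtained in this way from all $w$.

**Part (a).** The bracket $b$ depends only on $W$ and the triple, which gives the size bound. Let $x$ be any point outside $\mathrm{DIS}(b)$. For large $t$, Lemma 6 applies with $a=W\bar x$ and $u^+=u^t$. It shows that $\langle w,\bar x\rangle=\langle a,u\rangle$ has the sign of $s$. Hence $b$ brackets the halfspace of $w$.

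**Part (b).** We first show that, for large $t$, no test of $(P,P_t)$ contains a point $x\in S$. Let $a=W\bar x$. The claim is immediate if $a=0$. Otherwise, let $i$ maximize $|a_iu_i|$, and define $\psi(u')=(a\circ u')/(a_iu'_i)$ for positive vectors $u'$. By the choice of $i$ and Lemma 7,
$$\|\psi(u)\|_\infty\le1,\qquad\Big|\sum_j\psi_j(u)\Big|\ge1.$$

Suppose $a_j\ne0$. By Lemma 8, the interval with endpoints $|\psi_j(u^-)|$ and $|\psi_j(u^t)|$ contains $|\psi_j(u)|\le1$. Its interior avoids $\xi,2\xi,\dots,1+\xi$, so its length is at most $\xi$. Thus $\psi(u^-)$, $\psi(u)$ and $\psi(u^t)$ are within $\xi$ of one another in every coordinate.

Membership in a test is unchanged when $z$ and $z'$ are multiplied by nonzero scalars. We may therefore take $z=\psi(u^-)$ and $z'=\psi(u^t)$. Then $|s|,|s'|\ge1-k\xi\ge1/2$, and
$$\|z\|_1\le2k\le4k|s|,$$
$$\|s'z-sz'\|_1\le|s'-s|\,\|z\|_1+|s|\,\|z-z'\|_1\le4k^2\xi\le16k^2\xi\,|ss'|.$$
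So $x$ lies in no test.

If $S$ is an $\varepsilon$-net for $\mathcal G_d$, it follows that every test of $(P,P_t)$ has mass at most $\varepsilon$. By Lemma 5, the set of points not decided by $(P,P_t)$ has mass at most $2\,\mathbb E_\sigma D(G_\sigma)\le2\varepsilon$. Bounded convergence as $t\to\infty$ gives $D(\mathrm{DIS}(b))\le2\varepsilon$. ∎

## 7 Censored Feedback and the Optimal Tradeoff

### 7.1 The Upper Bound

We run [15, Algorithm 2] with the brackets of Theorem 2. The analysis follows [15, Section 6] and is included for completeness.

> **Algorithm 1.** The parameters are a block length $\tau$, a threshold $\rho\in(0,1/2]$, and a rate $\eta$.
>
> Abstain throughout the first block. At the start of each later block, let $S$ be the set of all past instances, and put uniform weights on $\mathcal B(S)$. In each round of the block:
>
> 1. If the brackets with $x_t\in\mathrm{DIS}(b)$ carry more than a $\rho$ fraction of the weight, abstain.
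> 2. Otherwise, draw one of the other brackets in proportion to its weight and predict $b^-(x_t)$. After seeing $y_t$, multiply the weight of each bracket with $b^-(x_t)=b^+(x_t)\ne y_t$ by $e^{-\eta}$.

*Proof of Theorem 3.* By Theorem 2(a), every family used has size at most $N$, where $\log N=O(d\log T)$.

**Misclassification error.** Charge a bracket one unit of loss whenever its weight is reduced. On a non-abstained round, the probability of a mistake is at most $1/(1-\rho)$ times the loss of the mixture. In each block, some bracket contains the minimizer of $\mathrm{OPT}_{\rm cen}$, and it is charged only when that minimizer errs. There are at most $T/\tau$ blocks after the first. Fact 4 and $\mathrm{MissErr}\le T$ give
$$\mathbb E[\mathrm{MissErr}-\mathrm{OPT}_{\rm cen}]\le\rho T+T\sqrt{\log N/(2\tau)}. \tag{8}$$
In the realizable setting, $\eta=\log2$ gives $\mathbb E[\mathrm{MissErr}]\le4(T/\tau)\log N$.

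**Abstention error.** Draw the clean instances $Z_1,Z_2,\dots$ in advance, and reveal the next one whenever a round is declared clean. By Fact 2, there is $\kappa=O(d\log T)$ such that, for each $m\le T$, the first $m$ draws form a $(\kappa/m)$-net for $\mathcal G_d$ with probability at least $1-1/T$.

Suppose $Z_i$ is revealed, with $i>2\tau$. Then the current set $S$ contains $Z_1,\dots,Z_{i-\tau}$. The net event for these draws is determined before $Z_i$ is revealed, and so are the current weights. On that event, Theorem 2(b) bounds the disagreement mass of every current bracket by $2\kappa/(i-\tau)\le4\kappa/i$. By Markov's inequality, the learner then abstains on $Z_i$ with probability at most $4\kappa/(\rho i)$. Summing over $i$ gives
$$\mathbb E[\mathrm{AbsErr}]\le2\tau+1+O(d\log^2T/\rho). \tag{9}$$

Take $\tau=\lceil T^{1-\alpha}\rceil$. In the realizable setting, take $\rho=1/2$. Otherwise take $\rho=\min\{1/2,\sqrt{d\log T/\tau}\}$, so that
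$$d\log^2T/\rho\le2d\log^2T+\sqrt{\tau d\log^3T}\lesssim\tau+d\log^3T.$$
The theorem follows from (8) and (9). ∎

### 7.2 The Lower Bound

We combine two known devices. The first is to hide the clean phase among phases that look the same to the learner [9, 16]. The second is to descend a mistake tree with a block of noisy labels at each level, as in [3].

*Proof of Theorem 4.* Let
$$L=\lceil2A\rceil,\qquad J=\lfloor T/L\rfloor,\qquad\gamma=\tfrac1{12}\min\{1,\sqrt{d/L}\}.$$
Then $L\le3A$ and $JL\ge T/2$. Draw independent fair bits $\zeta_{ij}$ for $i\in[d]$ and $j\in[J]$, and set
$$s_{ij}=2^{-j}+\sum_{l<j}\zeta_{il}2^{-l},\qquad\theta_i=2^{-J-1}+\sum_{l\le J}\zeta_{il}2^{-l}.$$
The halfspace $h_\theta$ from (2) satisfies $h_\theta(s_{ij}e_i)=\zeta_{ij}$.

Play $J$ phases of length $L$. In phase $j$, draw the instances independently from the uniform distribution $D_j$ on $\{s_{ij}e_i:i\in[d]\}$. Each label independently equals $h_\theta(x_t)$ with probability $1/2+\gamma$. In any remaining rounds, inject the origin with label $h_\theta(0)$.

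For any $j$, an oblivious adversary can generate this sequence with $D=D_j$. It declares phase $j$ clean and draws the other phases in advance. The law of the interaction does not depend on which phase is clean. So the learner abstains at most $A\le L/2$ times in expectation in every phase, and
$$\sum_{t\le JL}\mathbb P(\hat y_t\ne\perp)\ge JL/2. \tag{10}$$

Fix a round $t$ of phase $j$. Condition on the axis $i$ of $x_t$ and on all bits except $\zeta_{ij}$. The learner's observations so far depend on $\zeta_{ij}$ only through earlier labels on axis $i$ in this phase. Their expected number is at most $L/d$. The Kullback–Leibler divergence between the two possible laws of these observations is therefore at most
$$\frac Ld\cdot2\gamma\log\frac{1+2\gamma}{1-2\gamma}\le\frac{16\gamma^2L}d\le\frac19.$$
By Pinsker's inequality, their total variation distance is below $1/4$. Hence $\mathbb P(\hat y_t=\zeta_{ij})\le\mathbb P(\hat y_t=1-\zeta_{ij})+1/4$. Removing the conditioning gives
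$$2\,\mathbb P(\hat y_t=1-h_\theta(x_t))\ge\mathbb P(\hat y_t\ne\perp)-1/4. \tag{11}$$

Now compare the learner with $h_\theta$ on the non-abstained rounds. A prediction that agrees with $h_\theta$ has no excess loss, and one that disagrees has expected excess loss at least $2\gamma$. By (10) and (11),
$$\mathbb E[\mathrm{MissErr}-\mathrm{OPT}_{\rm cen}]\ge\frac{\gamma JL}4\ge\frac{\gamma T}8\ge\frac T{96\sqrt3}\min\{1,\sqrt{d/A}\}.$$
Some fixed choice of the bits attains this average, and $96\sqrt3<200$. ∎

## 8 Discussion

**VC dimension vs. sample complexity.** For halfspaces, $d_{\mathcal B}$ exceeds the sample complexity of bracketing at constant accuracy by a factor of order $d$, even for the best $\mathcal B$. The proof of Theorem 3 needs only that each disagreement region is dominated by an average of simple tests that miss the sample. We do not know which other classes admit such tests with dimension close to their own VC dimension.

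**The ordinary benchmark.** Theorem 4 concerns $\mathrm{OPT}_{\rm cen}$. When the comparator is charged on all rounds, abstaining can earn negative regret, and our argument gives no lower bound. We make no optimality claim for that benchmark.

**Computational aspects.** Algorithm 1 maintains $T^{O(d)}$ experts, as in [15]. Our results improve the statistical guarantees and leave this number unchanged.
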